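\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\case}[1]{\medskip\noindent\textbf{Case #1.}}

\begin{document}

\title{Balanced Communities Retain $49/103$\\ of the Maximum Modularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Newman's modularity rewards \emph{balanced} clusterings, whose clusters have
nearly equal degrees or sizes. In this paper we determine how much modularity
can be lost if balance is required. We prove that a graph with $m$ edges,
maximum degree $\Delta$ and maximum modularity $Q^{\ast}$ always has a balanced
clustering of modularity at least $\frac{49}{103}Q^{\ast}-O(\sqrt{\Delta/m})$,
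and that the constant $\frac{49}{103}$ is best possible. The bound is attained
with at most $21$ clusters, and $21$ cannot be replaced by $20$.
\end{abstract}

\section{Introduction}

This paper concerns the effect of \emph{balance} on Newman's modularity
$Q_N=Q_f-Q_0$. Kehagias and Pitsoulis \cite{KP} pointed out that the term $Q_0$
rewards clusters of equal degree. They built graphs in which a balanced
clustering scores higher than the natural one. We ask what happens on an
\emph{arbitrary} graph: however unequal its communities are, what fraction of
the maximum modularity can always be collected by a balanced clustering?

Section \ref{s2} fixes the notation. In Section \ref{s3} we turn the question
into a problem about placing weighted points in a simplex, and we give four ways
to place them. In Section \ref{s4} we obtain the answer, which has two parts.

\begin{enumerate}
\item There are graphs in which no balanced clustering, with any number of
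clusters, collects appreciably more than $\frac{49}{103}=0.4757\ldots$ of the
maximum modularity (Theorem \ref{upper}). They have two large communities, with
sizes in the ratio $4:3$, and one very small community.

\item In every graph, some balanced clustering with at most $21$ clusters
collects this fraction, apart from a rounding error which vanishes when
$\Delta=o(m)$ (Theorem \ref{lower}).
\end{enumerate}

\noindent Both parts hold whether balance refers to degrees or to numbers of
nodes. In Section \ref{s5} we compare the results with earlier work.

\section{Preliminaries\label{s2}}

\begin{enumerate}
\item A graph $G=(V,E)$ is simple and has no isolated nodes. It has $n$ nodes,
$m$ edges, maximum degree $\Delta$ and adjacency matrix $A$. For $U\subseteq V$
we put $\deg(U)=\sum_{v\in U}\deg(v)$.

\item A \emph{clustering} is a partition $\mathbf{U}=\{U_1,\dots,U_K\}$ of $V$.
Its \emph{modularity} \cite{NG} is
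\[
Q_N(\mathbf{U},G)=\sum_{k}\sum_{u,v\in U_k}B_{uv},\qquad
B_{uv}=\frac{A_{uv}}{2m}-\frac{\deg(u)\deg(v)}{4m^2}.
\]
The two terms of $B$ give $Q_f$ and $Q_0$. The rows of $B$ sum to zero. We write
$Q^{\ast}(G)=\max_{\mathbf{U}}Q_N(\mathbf{U},G)$.

\item A clustering is \emph{degree-balanced} if the numbers $\deg(U_k)$ differ
by at most $\Delta$, and \emph{size-balanced} if the numbers $|U_k|$ differ by at
most one. Every statement about \emph{balanced} clusterings is made for each of
the two notions.

\item Consider \emph{blocks} $1,\dots,r$ with positive weights $p_1,\dots,p_r$
of sum one. A \emph{plan} with $K$ \emph{bins} is a list of probability vectors
$x_1,\dots,x_r\in\mathbb{R}^K$ such that
\[
\sum_i p_ix_i=\mathbf{u}:=(1/K,\dots,1/K).
\]
Thus $x_{ik}$ is the fraction of block $i$ sent to bin $k$, and all bins receive
the same weight.

\item For a random plan, in which $K$ may also be random, we put
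$D_{ij}=\E\|x_i-x_j\|^2$, with the Euclidean norm. To \emph{mix} random plans is
to choose one of them at random. This averages the numbers $D_{ij}$.
\end{enumerate}

\section{A Geometric View of Balance\label{s3}}

\subsection{Modularity and Distances}

\begin{lemma}
\label{red}Suppose that all weights admit a random plan with at most $21$ bins
and $D_{ij}\geq2c$ for all $i\neq j$. Then every graph has a balanced clustering
with at most $21$ clusters and modularity at least
$cQ^{\ast}(G)-O(\sqrt{\Delta/m})$.
\end{lemma}

\begin{proof}
Give node $v$ the weight $\mu_v=\deg(v)/2m$ or $\mu_v=1/n$, according to the
notion of balance. In both cases $\mu_v\leq\delta:=\Delta/2m$. Take as blocks the
clusters $V_i$ of an optimal clustering, and let
$\omega_{ij}=-\sum_{u\in V_i,v\in V_j}B_{uv}$. Merging $V_i$ and $V_j$ changes the
modularity by $-2\omega_{ij}$, so $\omega_{ij}\geq0$ for $i\neq j$. The zero row
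sums give $Q^{\ast}=2\sum_{i<j}\omega_{ij}$.

Draw a plan, and send each node of $V_i$ independently to bin $k$ with
probability $x_{ik}$. Since $\sum_v|B_{vv}|\leq\delta$, the expected modularity is
at least
\[
-\sum_{i,j}\omega_{ij}\,\E\langle x_i,x_j\rangle-\delta
=\sum_{i<j}\omega_{ij}D_{ij}-\delta\geq cQ^{\ast}-\delta .
\]
Given the plan, each bin weight has mean $1/K$ and variance at most $\delta$. From
each bin remove nodes, in increasing order of degree, until its weight is at most
$1/K$. Return them one by one, each to a currently lightest bin. If a heaviest bin
has received a node, it exceeds the lightest by at most $\max_v\mu_v$. Otherwise
all bins weigh $1/K$. So the nonempty bins form a balanced clustering.

The expected weight moved is $O(\sqrt\delta)$. Hence the expected degree moved is
$O(m\sqrt\delta)$; for size balance we use here that the nodes removed from a bin
have average degree at most $2mK/n$. Moving nodes of total degree $g$ changes
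$Q_N$ by $O(g/m)$, and the lemma follows.
\end{proof}

\subsection{Four Kinds of Plans}

In this subsection and in Section \ref{s42} we assume $r\geq2$ and
$p_1\geq\dots\geq p_r$, and we write
\[
p=p_1,\qquad a=p_2,\qquad b=1-p,\qquad R=b-a .
\]
Suppose blocks $2,\dots,r$ are placed so that no entry of
$\ell=\sum_{j\geq2}p_jx_j$ exceeds $1/K$. Then block 1 can fill the remaining
space, and
\begin{equation}
p^2\|x_1-x_j\|^2=\|\ell+px_j-\mathbf{u}\|^2=\|\ell+px_j\|^2-1/K. \label{fill}
\end{equation}

The first kind is a \emph{merging plan}, in which $x_2=\dots=x_r=x$. Here
$2p^2D_{1j}=2\|x\|^2-2/K$ for $j\geq2$. We denote by $W$ any lower bound for this
quantity in some merging plan, and we put $w=\frac5{98}W$. We may take
\begin{equation}
W=\begin{cases}
2-2/K & \text{if } b\leq1/K,\\
4/3-12d & \text{if } b=1/3+d\in[1/3,1/2],\\
p^2/b^2 & \text{if } b\geq1/2,
\end{cases} \label{W}
\end{equation}
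using $x=(1,0,\dots,0)$, $x=(1-3d,3d,0)$ and $x=(\frac1{2b},1-\frac1{2b})$
respectively. For $\frac13\leq p\leq\frac12$ we may also take $W=20p^2-12p+2$, or
the smaller $W=8p-3$, because
$p^2-b^2(20p^2-12p+2)=(1-2p)^2(8p-5p^2-2)\geq0$.

Call a random plan \emph{good} if
\[
D_{ij}\geq1\quad(2\leq i<j),\qquad 2p^2D_{1j}\geq2p^2-w\quad(j\geq2).
\]
Mixing a good plan with the merging plan, with probabilities $\frac{98}{103}$ and
$\frac5{103}$, gives $D_{ij}\geq\frac{98}{103}$ for \emph{all} $i\neq j$. The other
three kinds of plans serve to build good ones.

\begin{lemma}[Circle plan]
\label{circ}Let $t_i=Lp_i$, where $L$ is an integer and $\sum_i\min(t_i,1)\geq3$.
There is a random plan $\mathsf{O}_L$ with $L$ bins and the following property.
Let $i<j$, $s=t_i$, $t=t_j$ and $\alpha=1-1/s$. If $s\leq1$ then $D_{ij}\geq1$. If
$s\geq1$ then
\begin{equation}
3(1-D_{ij})\leq\alpha^2+\min\{t-1,\alpha(t-1)\}+(t-1)^2/s. \label{cb}
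\end{equation}
\end{lemma}

\begin{proof}
Lay arcs of lengths $t_1,\dots,t_r$ around a circle of length $L$ in uniformly
random cyclic order. Cut the circle into $L$ unit arcs, the bins, with a uniformly
random rotation. Two points at clockwise distance $d$ share a bin with probability
$(1-d)_++(1-(L-d))_+$. Hence $\E\|x_i\|^2\geq f(t_i)$, where $f(t)=1-t/3$ for
$t\leq1$ and $f(t)=1/t-1/(3t^2)$ for $t\geq1$. Let $X$ be the clockwise gap from
arc $i$ to arc $j$, and let $\psi(g)=\E(1-g-sY-tY')_+$ with $Y,Y'$ independent and
uniform on $[0,1]$. By reflection symmetry,
\[
D_{ij}\geq f(s)+f(t)-4\,\E\psi(X).
\]
As a function of the other $r-2$ lengths, $\E\psi(X)$ is symmetric, convex and
nonincreasing. For an upper bound we may therefore shorten these lengths until
they lie in $[0,1]$ and sum to $3-\min(s,1)-\min(t,1)$. We may then assume that at
most one of them differs from $0$ and $1$. Note also that, among $q$ other arcs, a
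given set of $e$ arcs forms the gap with probability $e!\,(q-e)!/(q+1)!$.

If $\sigma=s+t\leq1$, the other lengths are $1,1,1-\sigma$. Then
$4\E\psi\leq\psi(0)+\frac13\psi(1-\sigma)=1-\sigma/3$, so $D_{ij}\geq1$.

If $t\leq1\leq s$, the other lengths are $1,1-t$. Then
$4\E\psi\leq\frac43\psi(0)+\frac23\psi(1-t)=(2-2t+t^2)/(3s)$, which gives
(\ref{cb}).

If $s\leq1<\sigma$, replace $(s,t)$ by $(1,\sigma-1)$. This preserves $f(s)+f(t)$
and, by convexity and symmetry in $(s,t)$, does not decrease $\psi$. The preceding
computation gives $D_{ij}\geq1$.

If $t\geq1$, one other arc of length $1$ remains, and $4\E\psi\leq1/(3st)$. With
$\beta=1-1/t$ we get $3(1-D_{ij})\leq\alpha^2+\alpha\beta+\beta^2$. This implies
(\ref{cb}), since $t-1\geq\beta+\beta^2$.
\end{proof}

\begin{lemma}[Spreading plan]
\label{spr}Let $K\geq3$, $a\leq1/K\leq p$ and $b\leq2/K$. Put
$\kappa=\frac{K}{K-2}$ and $\nu=\frac{K-3}{2K-4}$. There is a random plan
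$\mathsf{S}_K$ with $D_{ij}\geq1$ for $3\leq i<j$, with $2D_{2j}=1+\kappa$ for
$j\geq3$, and with
\begin{equation}
2p^2D_{1j}\geq\kappa(p+p_j-1/K)^2+\nu W\qquad(j\geq2). \label{sa}
\end{equation}
If $R\leq1/K$, we can ensure in addition that
\begin{equation}
2p^2D_{1j}\geq p^2+\kappa(1/K-a)^2+\nu W\qquad(j\geq3). \label{sb}
\end{equation}
\end{lemma}

\begin{proof}
With probability $\nu$ use the merging plan. Otherwise take $K$ bins and put block
2 in the first. Split blocks $3,\dots,r$ into consecutive batches of $K-1$, the
last possibly shorter. Send each batch to the other bins by an independent
uniformly random injection. Since the weights are sorted, each of these bins
receives at most
\[
p_3+\frac{R-p_3}{K-1}\leq\frac{b+(K-3)a}{K-1}\leq\frac1K .
\]
If $R\leq1/K$, instead send each of blocks $3,\dots,r$ independently to a uniformly
random one of these $K-1$ bins. Block 1 fills the remaining space.

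Two of the blocks $3,\dots,r$ meet with probability at most $1/(K-1)$. As
$2(1-\nu)=\frac{K-1}{K-2}$, the first two claims follow. The probability vector
$\ell+px_j$ has an entry at least $p+p_j$, so (\ref{fill}) is at least
$\frac{K}{K-1}(p+p_j-1/K)^2$. This gives (\ref{sa}). Under independent placement
and for $j\geq3$, the mean of $\ell+px_j-\mathbf{u}$ has squared norm
$\frac{K}{K-1}(1/K-a)^2$, and its total variance is at least $\frac{K-2}{K-1}p^2$.
This gives (\ref{sb}).
\end{proof}

\begin{lemma}[Two-bin plan]
\label{two}Let $n_1,n_2\geq0$ be integers and $N=n_1+n_2+2$. Suppose
\[
\eta:=\min\{p-n_1/N,\ a-n_2/N,\ 1/N-R\}\geq0,
\]
and put $C=\eta^2-n_1n_2/N^2$ and $H_i=C+n_i/N$. There is a random plan
$\mathsf{T}(n_1,n_2)$ with $N$ bins such that $D_{ij}=1$ for $3\leq i<j$ and
\[
2D_{ij}\geq1+\frac{H_i}{p_i^2}\quad(i\leq2<j),\qquad
2D_{12}\geq\frac{H_1}{p^2}+\frac{H_2}{a^2}+\frac{2C}{pa}.
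\]
\end{lemma}

\begin{proof}
For $i=1,2$, block $i$ fills $n_i$ bins by itself, which leaves it the weight
$m_i=p_i-n_i/N$. Label the other two bins $+$ and $-$. Send each block $j\geq3$ to
the bin given by an independent uniform sign $\sigma_j$, and let
$Z=\sum_{j\geq3}p_j\sigma_j$. Since $m_1+m_2-2\eta\geq R$, there are
$\lambda_1,\lambda_2\geq0$ of sum one with $\lambda_iR\leq m_i-\eta$. In bin $\pm$
put weight $\frac12(m_1\pm(\eta-\lambda_1Z))$ of block 1 and weight
$\frac12(m_2\mp(\eta+\lambda_2Z))$ of block 2. This is a plan.

For a vector $z$, write $2z_+^2+2z_-^2=(z_++z_-)^2+(z_+-z_-)^2$. For $i\leq2<j$ we
obtain
\begin{align*}
2p_i^2D_{ij}&=\frac{n_i(n_i+2)}{N^2}+\eta^2+\E(p_i\sigma_j+\lambda_iZ)^2\geq H_i+p_i^2,\\
2D_{12}&\geq\frac{2n_1}{N^2p^2}+\frac{2n_2}{N^2a^2}
+\Big(\frac{n_1}{Np}-\frac{n_2}{Na}\Big)^2+\eta^2\Big(\frac1p+\frac1a\Big)^2 ,
\end{align*}
and the last expression equals the stated bound.
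\end{proof}

\medskip
In particular, a mixture of two-bin plans is good if its averaged parameters
satisfy
\begin{equation}
H_1\geq T_1:=p^2-w,\qquad H_2\geq T_2:=a^2,\qquad C\geq0. \label{T}
\end{equation}
When $b\leq1/K$, the plan $\mathsf{T}(K-2,0)$ has $\eta=a$, so it is good if
\begin{equation}
1-2/K+a^2+w\geq p^2. \label{fit}
\end{equation}
Finally, let $R\leq1/K$, and mix $\mathsf{S}_K$ and $\mathsf{T}(N-2,0)$ with
probabilities $y$ and $1-y$. The result is good if
\begin{align}
(1-y)\eta^2+y\kappa a^2&\geq a^2, \label{m1}\\
(1-y)\big[1-\tfrac2N+\eta^2\big]+y\big[\kappa(\tfrac1K-a)^2+\nu W\big]+w&\geq p^2, \label{m2}\\
(1-y)\big[1-\tfrac2N+\eta^2(1+\tfrac pa)^2\big]
+y\big[\kappa(p+a-\tfrac1K)^2+\nu W\big]+w&\geq2p^2. \label{m3}
\end{align}
These control $D_{2j}$, $D_{1j}$ ($j\geq3$) and $D_{12}$ respectively. By the
\emph{margin} of such an inequality we mean its left side minus its right side.

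\section{The Price of Balance\label{s4}}

\subsection{Graphs Which Resist Balance}

For probability vectors $x_1,x_2,x_3\in\mathbb{R}^K$ define
\[
F=12\|x_1-x_2\|^2+52\|x_1-x_3\|^2+39\|x_2-x_3\|^2 .
\]
Three distinct coordinate vectors give $F=206$.

\begin{lemma}
\label{F}If $\frac47x_1+\frac37x_2=\mathbf{u}$, then $F\leq98$.
\end{lemma}

\begin{proof}
Substituting $x_1-\mathbf{u}=-\frac34(x_2-\mathbf{u})$ gives
\[
F=91\|x_3-\mathbf{u}\|^2+105\|x_2-\mathbf{u}\|^2\leq91-\frac{196}K+105\|x_2\|^2 .
\]
The entries of $x_2$ are at most $\frac7{3K}$, so $F\leq91+49/K$. This settles
$K\geq7$. For $K=1,\dots,6$ the same restriction bounds $\|x_2\|^2$ by
$1,1,\frac{53}{81},\frac{37}{72},\frac{11}{25},\frac{19}{54}$. Hence $F$ is at most
$0$, $98$, $95$, $96$, $98$, $96$ respectively.
\end{proof}

\begin{theorem}
\label{upper}For every $c>\frac{49}{103}$ there is a sequence of graphs $G$, with
$\Delta/m\rightarrow0$ and $Q^{\ast}(G)$ bounded away from zero, in which every
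balanced clustering $\mathbf{U}$ has $Q_N(\mathbf{U},G)<cQ^{\ast}(G)$.
\end{theorem}

\begin{proof}
Fix a small rational $\varepsilon>0$. Take node sets $V_1,V_2,V_3$ of sizes $np_i$,
where $(p_1,p_2,p_3)=(\frac47(1-\varepsilon),\frac37(1-\varepsilon),\varepsilon)$.
Let $\Lambda$ be the symmetric matrix with zero row sums and $\Lambda_{12}=-12$,
$\Lambda_{13}=-52$, $\Lambda_{23}=-39$. Join distinct nodes of $V_i$ and $V_j$
independently with probability $\frac12(1+\tau\Lambda_{ij}/(p_ip_j))$, where
$\tau>0$ is fixed and small enough for these numbers to lie in $[0,1]$.

With probability tending to one, all degrees are $(1+o(1))n/2$, by Hoeffding's
inequality. Also $A-\E A$ has operator norm $o(n)$ with probability tending to one,
since $\E\operatorname{tr}(A-\E A)^4=O(n^3)$. Fix graphs with both properties.
Uniformly over all clusterings $\mathbf{U}$, with $x_{ik}=|V_i\cap U_k|/|V_i|$,
\[
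Q_f=\sum_k\frac{|U_k|^2}{n^2}+\tau F+o(1),\qquad Q_0=\sum_k\frac{|U_k|^2}{n^2}+o(1).
\]
So $Q_N=\tau F+o(1)$, and $Q^{\ast}\geq206\tau-o(1)$.

Now let $\mathbf{U}$ be balanced, with $K$ clusters. If $K>1/\varepsilon$, all
entries of $x_1$ and $x_2$ are $O(\varepsilon)$, so $F\leq91+O(\varepsilon)$. If
$K\leq1/\varepsilon$, then $\frac47x_1+\frac37x_2$ is within $O(\varepsilon)+o(1)$
of $\mathbf{u}$ in the $\ell_1$ norm. Moving this much weight of blocks 1 and 2
makes Lemma \ref{F} applicable, so $F\leq98+O(\varepsilon)+o(1)$. The implied
constants are absolute and $\frac{98}{206}=\frac{49}{103}$, so it suffices to take
$\varepsilon$ small and $n$ large.
\end{proof}

\subsection{Arbitrary Graphs\label{s42}}

We now show that no weights are worse than $(\frac47,\frac37,0)$. The plans of
Section \ref{s3} reduce this to elementary inequalities in $p$ and $a$. Computed
values in the tables are rounded down.

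\begin{lemma}
\label{main}All weights admit a random plan with at most $21$ bins and
$D_{ij}\geq\frac{98}{103}$ for all $i\neq j$.
\end{lemma}

\begin{proof}
If $p\leq\frac13$, the plan $\mathsf{O}_3$ has all $D_{ij}\geq1$. So let
$p>\frac13$; it suffices to find a good plan. With $L=K+1$, we distinguish five
cases.
\begin{enumerate}
\item $a\leq\frac16$ and $b\leq\frac27$.
\item $a\leq\frac1K$, $\frac2L\leq b\leq\frac2K$ and $R\geq\frac1L$, for some
$K\in\{3,4,5,6\}$.
\item As in Case 2, but with $R\leq\frac1L$.
\item $\frac1L\leq a\leq\frac1K$ and $b\leq\frac2L$, for some $K\in\{3,4,5\}$.
\item $a\geq\frac13$.
\end{enumerate}
They are exhaustive: if none of Cases 1, 4 and 5 applies, then $b$ lies in one of
the intervals of Case 2, with $a\leq1/K$.

\case{1} If $b\leq\frac16$, use (\ref{fit}) with $K=\min(21,\lfloor1/b\rfloor)$. For
$K=21$ it holds because $w=\frac5{98}\cdot\frac{40}{21}>\frac2{21}$. Otherwise
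$p<\frac K{K+1}$ and $K\geq6$, so
$p^2-1+\frac2K<\frac{3K+2}{K(K+1)^2}\leq\frac{10}{147}\leq w$.

If $b>\frac16$, take $W=\frac43$. Give all blocks $j\geq2$ independent uniform signs
$\sigma_j$, and put $Z=\sum_{j\geq2}p_j\sigma_j$ and $s=(b+|Z|)/2$. Use
$K=\lfloor1/s\rfloor\in[3,12]$ bins. Each sign class goes to a bin of its own, and
block 1 fills the remaining space. By (\ref{fill}),
\[
2p^2D_{1j}=\E\big[1+(Z+p\sigma_j)^2-2/K\big]\geq p^2+1+\E\big[(2s-b)^2-2/K\big].
\]
We have $4s^2-\frac2K+\frac{23}{15}s+\frac1{30}\geq0$. Indeed, for fixed $K$ this
expression increases with $s$, and at $s=\frac1{K+1}$ it equals
$\frac{(1-4s)(1-5s)(1-6s)}{30(1-s)}\geq0$. Moreover $\E|Z|\leq\frac16$, because
$\E|Z|$ is convex in $(p_2,\dots,p_r)$ and is at most $\frac16$ at the vertices of
$\{0\leq p_j\leq\frac16,\ \sum p_j\leq\frac13\}$. Thus
$\E s\leq\frac b2+\frac1{12}$, and
\[
2p^2D_{1j}-2p^2+w\geq\tfrac9{10}b-2b^2-\tfrac{29}{180}+\tfrac{10}{147}.
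\]
The right side is concave, and it is positive at $b=\frac16$ and $b=\frac27$.

\case{2} Lemma \ref{circ} applies, since $Lp\geq1$, $Lb\geq2$ and $LR\geq1$. Mix
$\mathsf{S}_K$ and $\mathsf{O}_L$ with probabilities $y$ and $1-y$, taking $y$ and
$W$ from Table 1.

First let $2\leq i<j$. If $t_i\leq1$, both plans have $D_{ij}\geq1$. Otherwise
$\alpha\leq1/K$ and $t_j-1\leq1/K$ in (\ref{cb}). If $i=2$, the mixture has
$D_{2j}\geq1-\frac{1-y}{K^2}+\frac y{K-2}\geq1$. If $i\geq3$, then
$t_j\leq Lb-2\leq\frac23$. The right side of (\ref{cb}) is then at most
$\alpha^2-\min(\alpha,\frac29)\leq0$, so again $D_{ij}\geq1$.

For the pair $(1,j)$ put $z=p_j\in[0,\frac1K]$ and $t=Lz$. By (\ref{cb}) and
(\ref{sa}), $2p^2D_{1j}-2p^2+w$ is at least
\begin{align*}
\Phi(p,z)={}&w+y\big[\kappa(p+z-\tfrac1K)^2+\nu W-2p^2\big]\\
&-\tfrac23(1-y)\big[(p-\tfrac1L)^2+\min\{p^2(t-1),\,p(p-\tfrac1L)(t-1)\}+\tfrac pL(t-1)^2\big].
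\end{align*}
Since $2(1-y)Lp\geq3y\kappa$, this is concave in $z$ on $[0,\frac1L]$ and on
$[\frac1L,\frac1K]$. It remains to check three quadratics in $p$, and Table 1 shows
that their minima are positive. For $K\geq4$ they are concave, with minimum at
$p=1-\frac2L$. For $K=3$ the minima occur at $p=\frac13$, $p\approx0.348$ and
$p\approx0.435$.

\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$K$ & $y$ & $W$ & $z=0$ & $z=1/L$ & $z=1/K$\\\hline
3 & $1/10$ & $20p^2-12p+2$ & 0.0016 & 0.0035 & 0.0038\\
4 & $1/3$ & $1$ & 0.0115 & 0.0249 & 0.0332\\
5 & $0.42$ & $1$ & 0.0023 & 0.0017 & 0.0046\\
6 & $1/2$ & $4/3$ & 0.0599 & 0.0565 & 0.0580\\\hline
\end{tabular}

\smallskip\textbf{Table 1.} Minimum of $\Phi(p,z)$ over $1-2/K\leq p\leq1-2/L$.
\end{center}

\case{3} We verify (\ref{m1})--(\ref{m3}) with $N=K$. We will have $y\kappa\geq1$,
so (\ref{m1}) is automatic.

For $K=4,5,6$ take $y=\frac34$ and $W$ as in Table 1. Using $\eta\geq0$ and
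$p+a\geq1-\frac1L$, the left sides of (\ref{m2}) exceed $0.363$, $0.451$, $0.609$,
and those of (\ref{m3}) exceed $0.81$, $0.95$, $1.14$. This suffices, since
$p\leq\frac35,\frac23,\frac57$ respectively.

For $K=3$ take $y=0.43$ and $W=8p-3$. Here $\frac5{12}\leq p\leq\frac12$,
$\frac34-p\leq a\leq\frac13$ and $\eta=p+a-\frac23$. As
$\eta+(\frac13-a)=p-\frac13$, the Cauchy--Schwarz inequality gives
$0.57\eta^2+1.29(\frac13-a)^2\geq0.39(p-\frac13)^2$. The left side of (\ref{m3})
increases with $a$, so there we may put $a=\frac34-p$. The two margins are thus at
least
\[
0.19+0.39(p-\tfrac13)^2+w-p^2,\qquad
0.19+\frac{0.57}{(12-16p)^2}+1.29\cdot\frac{25}{144}+w-2p^2 .
\]
Both decrease on $[\frac5{12},\frac12]$. At $p=\frac12$ they exceed $0.0018$ and
$0.0006$.

\case{4} Condition (\ref{fit}) holds if $K=5$ and $b\leq\frac15$, since
$p^2-a^2\leq1-2a\leq\frac23$. It also holds if $K=4$ and $0.22\leq b\leq\frac14$,
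since $0.54+\frac{15}{196}>0.78^2$. Elsewhere we verify (\ref{m1})--(\ref{m3}) with
$N=L$. Then $R\leq\frac1L$, $\eta=\frac2L-b$ and $p=1-\frac2L+\eta$.

\begin{center}
\begin{tabular}{|c|c|c|c|c|c|l|}\hline
$K$ & range of $b$ & $y$ & $W$ & (\ref{m2}) & $\gamma$ & (\ref{m3})\\\hline
5 & $[1/5,1/4]$ & 0.6 & $3/2$ & 0.010 & 18 & $0.155-1.4\eta+6.2\eta^2$\\
5 & $[1/4,1/3]$ & 0.6 & $4/3$ & 0.041 & 18 & $0.113-1.4\eta+6.2\eta^2$\\
4 & $[1/5,0.22]$ & 0.25 & $3/2$ & 0.010 & 20 & $0.051-1.85\eta+13.5\eta^2$\\
4 & $[1/4,0.28]$ & 0.44 & $4/3$ & 0.0007 & 15 & $0.096-1.432\eta+7.28\eta^2$\\
4 & $[0.28,1/3]$ & 0.55 & $4/3$ & 0.009 & 11 & $0.134-1.19\eta+4.05\eta^2$\\
4 & $[1/3,2/5]$ & 0.55 & 1 & 0.016 & 11 & $0.071-1.19\eta+4.05\eta^2$\\
3 & $[16/45,0.372]$ & 0.3 & 1 & 0.0003 & 12 & $0.057-1.25\eta+7.3\eta^2$\\
3 & $[0.372,1/2]$ & $1/3$ & 1 & 0.0008 & $9+24\eta$ & $0.057-\frac76\eta+5\eta^2+16\eta^3$\\\hline
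\end{tabular}

\smallskip\textbf{Table 2.} Parameters for Case 4 and bounds on the margins.
\end{center}

In each row of Table 2, (\ref{m1}) holds at the largest $b$ with
$a=\min(b,\frac1K)$, and hence throughout. In (\ref{m2}) drop the term
$\kappa(\frac1K-a)^2$. The margin then increases with $b$, and the table gives its
value at the smallest $b$. In (\ref{m3}), replacing $(1+p/a)^2$ by $\gamma$ and the
remaining $a$ by $\frac1L$ yields the listed polynomial, which is positive on the
range of its row. In the first six rows $(1+p/a)^2\geq\gamma$ always holds, and we
are done.

In the last two rows $(1+p/a)^2\geq\gamma$ holds at $a=\frac14$. The derivative of
the margin of (\ref{m3}) with respect to $a\in[\frac14,\frac13]$ is at least
$6y(p-\frac1{12})-32(1-y)\eta^2p(1+4p)$. This is positive in the last row. In the
row before, it exceeds $-0.1$ while the polynomial exceeds $0.016>0.1/12$. So
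(\ref{m3}) holds in both rows.

There remains $K=3$, $b\leq\frac{16}{45}$. Take $y=(a^2-\eta^2)/(3a^2-\eta^2)$,
which gives equality in (\ref{m1}). We have $y\leq a$, because
$a^2\frac{1-3a}{1-a}\leq\frac1{48}\leq(\frac{13}{90})^2\leq\eta^2$. The margin of
(\ref{m3}) equals that of (\ref{m2}) plus $2p(a-y)$, so only (\ref{m2}) needs proof.
For fixed $b$ its margin decreases with $a$, so let $a=\min(b,\frac13)$.

If $a=b=\frac14+d$, take $W=\frac43$. The margin multiplied by $2d^2+2d+\frac18$ is
\[
d\big(4d^2+2d-\tfrac5{12}\big)+\tfrac{10}{147}\big(2d^2+2d+\tfrac18\big)
\geq0.00713-0.2436d+2.136d^2>0,
\]
where we used $4d^3\geq\frac d{27}-\frac1{729}$. If $a=\frac13$ and $b=\frac13+d$,
take $W=\frac43-12d$. By convexity,
$(1-y)(\frac12+\eta^2)=\frac{1+2\eta^2}{3-9\eta^2}\geq\frac{38}{99}-\frac23d$. The
margin is at least $0.007+0.05d-d^2$, which is positive as $d\leq\frac1{45}$.

\case{5} We verify (\ref{T}). The plans $\mathsf{T}(1,0)$ and $\mathsf{T}(0,1)$ have
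$\eta=p-\frac13$ and $\eta=a-\frac13$. Both have $C\geq0$; the first has
$H_1\geq\frac13$ and the second has $H_2\geq\frac13$. So a mixture of them is good
whenever $T_1+T_2\leq\frac13$. This covers $R\geq\frac15$, where $p^2+a^2<\frac13$.
Assume from now on that $R\leq\frac15$ and $T_1+T_2\geq\frac13$. We take $W=8p-3$ in
(a) and $W=1$ in (b)--(d).

\smallskip\emph{(a) $p\leq\frac12$.} The plans $\mathsf{T}(1,1)$ and
$\mathsf{T}(0,0)$ have $\eta=\frac14-R$ and $\eta=\frac12-R$. Use them with
probabilities $0.7(1-2R)$ and $1.4R$. Together they contribute $0$ to $C$ and
$g=0.175(1-2R)$ to each $H_i$. The remaining probability $0.3$ can be divided
between $\mathsf{T}(1,0)$ and $\mathsf{T}(0,1)$ so that (\ref{T}) holds, provided
\[
(T_1-g)_++(T_2-g)_+\leq0.1 .
\]
The left side is convex in $(p,a)$, and the inequality holds at the vertices
$(\frac25,\frac25)$, $(\frac12,\frac12)$, $(\frac12,\frac13)$,
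$(\frac7{15},\frac13)$ of the region.

\smallskip\emph{(b) $p=\frac23-d$ with $d\leq\frac1{40}$.} Use $\mathsf{T}(0,1)$
with probability $6d$ and $\mathsf{T}(1,0)$ otherwise. Then
\[
H_1\geq(1-6d)\big(\tfrac13+(\tfrac13-d)^2\big)\geq p^2-2d\geq T_1,\quad
H_2\geq(1-6d)(\tfrac13-d)^2+2d\geq(\tfrac13+d)^2\geq T_2 .
\]

\emph{(c) $\frac12\leq p\leq\frac23-\frac1{40}$ and $a\leq\frac25$.} Use
$\mathsf{T}(2,1)$, $\mathsf{T}(1,0)$, $\mathsf{T}(0,1)$ with probabilities
\[
y_1=\tfrac{15}4(T_1+T_2-\tfrac13),\qquad y_2=\tfrac32(1-T_1-3T_2),\qquad
y_3=\tfrac34(1+T_2-3T_1).
\]
They sum to one, and they are nonnegative since $T_1<0.361$. They give
$H_i=C+T_i$, so we only need $C\geq0$. The first plan has
$\eta=a-\frac15+\min(0,p-\frac35)$, and
\[
C\geq\Psi:=y_2(p-\tfrac13)^2-y_1(\tfrac2{25}-\eta^2).
\]
Since $0\leq\eta\leq\frac a2\leq\frac15$ and $0\leq y_1\leq3.75p^2-0.84$, we have
$\partial\Psi/\partial a\leq a[y_1-9(p-\frac13)^2-0.3]<0$. It therefore suffices to
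take $a=\min(\frac25,1-p)$. Expanding, we find
\begin{align*}
\Psi&\geq0.00216-0.0643d+1.4d^2-3.4d^3 &&\text{at }(p,a)=(\tfrac35-d,\tfrac25),\ 0\leq d\leq\tfrac1{10},\\
\Psi&\geq0.00216+0.033d+0.45d^2-2.9d^3 &&\text{at }(p,a)=(\tfrac35+d,\tfrac25-d),\ 0\leq d\leq\tfrac1{24}.
\end{align*}
Both are positive, as one sees by using $d^3\leq d^2/10$.

\smallskip\emph{(d) $p\geq\frac12$ and $a\geq\frac25$.} Let $h=2$ if $a\leq\frac37$
and $h=3$ otherwise. Put $N=2h+1$, $\theta=Na-h\in[0,\frac12]$ and
$\varphi=Np-h\in[\frac12,1-\theta]$. The plans $\mathsf{T}(h,h-1)$,
$\mathsf{T}(h-1,h)$, $\mathsf{T}(0,0)$ have $\eta=\varphi/N$, $\theta/N$, $a$. Use
them with probabilities $y\rho$, $y(1-\rho)$, $1-y$, where
\[
\rho=\frac{2h(1-\theta)}{N+\theta^2-\varphi^2}\leq\frac{h(1-\theta)}{h+\theta}\leq1,
\qquad y=\frac{Na^2}{h-\rho}\leq1 .
\]
The choice of $\rho$ makes $H_2=a^2$. The choice of $y$ then makes $C=0$ and
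$H_1=a^2\frac{h-1+\rho}{h-\rho}$. Since $a^2\rho\leq h^2/N^2$,
\[
\frac{\partial H_1}{\partial p}\leq\frac{h(2h-1)}{(h-1)^2}\cdot\frac\varphi N
\leq\frac{6\varphi}N\leq2p .
\]
So $H_1-T_1$ is smallest at $p=1-a$, where it equals
\[
\frac{(1-7\theta)(27-149\theta+35\theta^2)}{2450(1+2\theta)}\quad(h=2),\qquad
\frac{\theta(12+45\theta-7\theta^2)}{294(1+\theta)}\quad(h=3).
\]
For $h=2$ we have $\theta\leq\frac17$. Hence both expressions are nonnegative, and
they vanish exactly at $a=\frac37$. This completes the last case.
\end{proof}

\medskip
Lemmas \ref{red} and \ref{main} together give the counterpart of Theorem
\ref{upper}.

\begin{theorem}
\label{lower}Every graph $G$ has a balanced clustering $\mathbf{U}$ with at most
$21$ clusters such that
\[
Q_N(\mathbf{U},G)\geq\frac{49}{103}\,Q^{\ast}(G)-O\big(\sqrt{\Delta/m}\big),
\]
where the implied constant is absolute.
\end{theorem}

\section{Discussion and Related Work\label{s5}}

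Two features of Theorem \ref{lower} can be tested by repeating the construction of
Theorem \ref{upper} with two blocks, of weights $1-\varepsilon$ and $\varepsilon$.
A clustering whose vector of relative sizes is $\lambda$ then collects at most the
fraction $\frac12(1-2\min_k\lambda_k+\|\lambda\|^2)+O(\varepsilon)+o(1)$ of
$Q^{\ast}$. For $K\leq20$ equal clusters the main term is at most
$\frac{19}{40}<\frac{49}{103}$, so \emph{twenty clusters do not suffice}. If sizes
may differ by a factor of two, the main term is still at most $\frac12$. Hence even
this much weaker notion of balance could raise the constant only slightly.

The closest earlier result known to us restricts the \emph{number} of clusters.
Dinh and Thai \cite{DT} (see also DasGupta and Desai \cite{DD}) showed that $K$
clusters suffice to collect the fraction $1-1/K$ of $Q^{\ast}$. Their proof merges
optimal clusters at random and uses the zero row sums of $B$; Lemma \ref{red} builds
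on that idea. McDiarmid and Skerman \cite{MS} showed that all clusters can be given
degree at least $2m\xi$ at an additive cost below $2\xi$. Both arguments only merge
clusters, whereas balance can force us to cut them. Taking the two clusters of
\cite{DT} and moving random nodes from the larger to the smaller guarantees only the
constant $\frac18$. The random rotation in Lemma \ref{circ} and the sorted batches
in Lemma \ref{spr} are standard devices from approximation algorithms.

Balance has also appeared in other roles. Besides the examples of \cite{KP}, which
prompted our question, Agdur, Kam\v{c}ev and Skerman \cite{AKS} use nearly balanced
bisections to bound $Q^{\ast}$ from below in terms of the degrees. Silva, Aref, Traag
and Fortunato \cite{SATF} give a heuristic and an integer program for maximizing
modularity under size constraints. These works do not determine the worst ratio of
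the constrained to the unconstrained optimum.

Finally, the graphs of Theorem \ref{upper} have small, though fixed, modularity. It
would be interesting to find the best guarantee for each given value of $Q^{\ast}$.
Our results do not determine this function.

\end{document}
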